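# Where a Forward Search Must Stop: Exact Statistical and Computational Limits for Interconnected Communities in High-Dimensional Factor Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

The exploratory step of factor analysis must decide which of $p$ variables load on a factor. For a diffuse community, whose $b$ variables share a factor of bounded strength, order $b\log p$ subjects suffice in principle, but fast methods are believed to need about $\min(b^2,p)$. We determine how factor correlations and cross-loadings change this picture. For $n\sim\gamma\,b\log(p/b)$ subjects and an arbitrary bounded loading distribution, we derive an explicit limit of the evidence. Its global maximizer gives exactly the variables that any method can recover, and the smallest attainable covariance error. A forward search with early stopping recovers the variables reached before this evidence first stops increasing. We then show that this stopping point is a computational barrier, with the sharp constant. Polynomial estimators of degree $p^c$ cannot pass it. Neither can any polynomial-time algorithm, unless the conjectured hardness of sparse principal component analysis fails by a polynomial factor. Consequently, every community joined by a chain of factor correlations or bridge variables to one strongly correlated community can be found quickly from order $b\log p$ subjects. On suitable long chains, even the constant-factor loss is arbitrarily small.

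## 1 Introduction

In a large molecular or imaging panel, many variables are unrelated to any latent factor, and the first task of factor analysis is to find the others. Some groups are easy to see because their members are strongly correlated in pairs. Other groups are diffuse: many variables each carry a small part of one factor, and no single correlation between them stands out from the noise.

Fan et al. (2026) model such a panel as interconnected communities and a background. Each community has a factor, the factors are correlated, and bridge variables load on more than one factor. Following Ohn et al. (2026), their exploratory step moves forward and stops when a variational evidence first decreases. Its guarantee assumes that the true partition belongs to a fixed list of candidates, and that the bias falls fast enough along the list (their Assumption (W)). This leaves two questions open. Which communities can be found when no list is supplied? How much is lost by stopping at the first decrease?

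For one diffuse community of $b$ variables, the first question is sparse principal component analysis (PCA). Order $b\log p$ subjects are necessary and sufficient (Amini and Wainwright, 2009), and estimation rates with several factors are known up to constants (Cai et al., 2013). Known polynomial-time methods need about $\min(b^2,p)$ subjects, and there is substantial evidence that this gap is real (Berthet and Rigollet, 2013; Brennan and Bresler, 2019; Ding et al., 2024). In the theory of variable clustering, positive factor correlation enters as an obstacle, since it reduces the separation between communities (Bunea et al., 2020).

We show that the connections between communities determine what can be computed. Variables already selected predict part of every factor correlated with them. That prediction exposes further variables, which improve the prediction in turn. We calculate where this process ends and prove that passing that point is hard.

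Our analysis makes four contributions. First, we find the exact statistical limit for recovering the variables and estimating their covariance (Theorem 1). Second, we find the exact limit of an early-stopped search that knows neither the number of factors, nor the loading distribution, nor $b$ (Theorem 2). Third, we show that this search is computationally optimal (Theorem 3). The result is unconditional for low-degree polynomials, and it holds for all polynomial-time algorithms under a sparse PCA conjecture that involves no sharp constants. Finally, we show that the polynomial gap disappears exactly for those communities that are connected to a strongly correlated one (Corollary 4).

Section 2 presents the model, the search and the theorems. Section 3 applies them to communities, and Section 4 discusses their scope.

## 2 Methods

### 2.1 Diffuse communities, background, and anchors

Let $x_j\in\mathbb R^n$ hold the measurements of variable $j$ on $n$ subjects, and let $X=(x_1,\dots,x_p)$. We assume

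$$x_j=\frac{Fu_j}{\sqrt b}+\varepsilon_j,\qquad u_j=\xi_j\tilde u_j,\qquad \xi_j\sim\mathrm{Bernoulli}(b/p),\qquad \tilde u_j\sim\pi. \tag{1}$$

Here $F\in\mathbb R^{n\times r}$ and the $\varepsilon_j$ have standard Gaussian entries, $\pi$ is a distribution on $\mathbb R^r$, and all these random elements are independent. Write
$$V=\{j:\xi_j=1\},\qquad V(A)=\{j\in V:u_j\in A\}.$$
Given the loadings, a subject has covariance $I+\Gamma$, where $\Gamma_{jl}=u_j^\top u_l/b$.

If $\pi$ has atoms $u^{(1)},\dots,u^{(K)}$, then (1) is the selection model of Fan et al. with unit residual variances. It has $K$ communities, background $V^c$, and factor covariance $\Phi_{hg}=u^{(h)\top}u^{(g)}/b$. A general $\pi$ allows unequal primary loadings and arbitrary cross-loadings.

**Assumption (S) (Scaling).** The distribution $\pi$ is fixed, has no atom at zero, and is supported in $\{|u|\le R\}$. For some $c_0>0$, we have $p^{c_0}\le b\le p^{1-c_0}$. With $L=\log(p/b)$, we have $n/(bL)\to\gamma\in(0,\infty)$.

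Thus $p$ is polynomially larger than $n$.

We represent the easily found part of the panel by *anchors*. Split $F=(Y,Z)$ and $u=(a,v)$, where $Y$ has $d$ columns and $a\in\mathbb R^d$, for a fixed $d\in\{0,\dots,r\}$. In Theorems 1 and 3, the estimator observes $Y$ exactly. The search needs less.

**Assumption (A) (Anchors).** The search receives an orthogonal projection $P_0$, possibly computed from the same data, such that $\|P_0-P_Y\|\to0$ in probability. Here $P_Y$ projects onto the columns of $Y$.

Anchors require no supervision. Suppose that the panel also contains finitely many *tight* communities, each with between $2$ and $p$ variables. Suppose that their factor covariance is fixed and positive definite, and that their residual variances are fixed. Every correlation involving one of $x_1,\dots,x_p$ is $O(b^{-1/2})$, and all sample correlations have error $O_P(\sqrt{\log p/n})$. Thresholding the correlation graph at $1/\log p$ therefore identifies the tight variables.

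If the tight communities have fixed sizes, take $Y$ to be these variables, whitened. If their sizes grow at a common rate, take $Y$ to be their whitened factors. Their leading principal components then satisfy (A), by Wedin's theorem. In both cases, the tight variables carry no further information about (1).

### 2.2 The limiting evidence

Describe a set $T\subseteq V$ by its profile $\mu_T=b^{-1}\sum_{j\in T}\delta_{u_j}$. For a finite measure $\mu$ of mass $|\mu|$, define

$$M_\mu=\int vv^\top d\mu,\qquad \mathcal I(\mu)=\frac12\Big\{\int|u|^2d\mu-\log\det(I+M_\mu)\Big\},$$

$$\mathcal E_\gamma(\mu)=\gamma\,\mathcal I(\mu)-|\mu|. \tag{2}$$

Including $T$ in the model gains about $n\mathcal I(\mu_T)$ in log-likelihood, and naming its members costs about $|T|L$. Thus $\mathcal E_\gamma$ is the log evidence in units of $bL$. A set $A$ written in place of $\mu$ stands for the restriction $\pi|_A$.

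The derivative of $\mathcal E_\gamma$ in the direction $\delta_u$ is $\gamma G_\mu(u)/2-1$, where

$$G_\mu(u)=|a|^2+v^\top M_\mu(I+M_\mu)^{-1}v. \tag{3}$$

This is the part of the signal variance $|u|^2$ that is predictable from the anchors and the selected variables.

Two sets of loadings govern the problem. The **forward set** is obtained by repeatedly adding everything with a positive derivative:

$$A_0=\varnothing,\qquad A_{k+1}=\{u:\gamma G_{A_k}(u)>2\},\qquad A^{\rm fwd}_\gamma=\bigcup_kA_k. \tag{4}$$

The **optimal set** $A_\gamma^{\rm opt}$ is the set whose restriction maximizes $\mathcal E_\gamma$ over all measures $0\le\mu\le\pi$.

Call $\gamma$ *regular* if this maximizer is unique and the map $\gamma'\mapsto\pi(A^{\rm fwd}_{\gamma'})$ is continuous at $\gamma$. By Lemma B.1, all but countably many $\gamma$ are regular. For these, the maximizer is indeed a restriction of $\pi$, and $A^{\rm fwd}_\gamma\subseteq A^{\rm opt}_\gamma$. We also write

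$$\mathcal R(A)=\Big\|\int uu^\top d\pi\Big\|_F^2-\Big\|\int_Auu^\top d\pi\Big\|_F^2.$$

### 2.3 Exploratory step: forward search with early stopping

The search scores each unselected variable by its first-order contribution to the evidence. A round is charged a small fixed cost, and the search stops at the first round whose net gain is negative. Unlike the search of Fan et al., it builds its own candidates.

> **Algorithm 1.** Input: $X$, $P_0$, and a tolerance $\delta\in(0,1)$.
>
> 1. Rescale every column to norm $\sqrt n$, and set $S=\varnothing$.
> 2. Let $P_S$ be $P_0$ plus the projection onto the left singular vectors of $(I-P_0)X_S$ whose squared singular values exceed $(1+\delta)n$.
> 3. For $j\notin S$, compute $g_j=\tfrac12\|P_Sx_j\|^2-(1+\delta)\log(p/n)$.
> 4. If $\sum_{j\notin S}(g_j)_+\ge\delta n$, add every $j$ with $g_j>0$ to $S$ and return to step 2.
> 5. Return $\widehat S=S$. Form $\widehat\Gamma$ by keeping the eigenvalues of $X_S^\top X_S/n-I$ that exceed $\delta$, and padding with zeros outside $S$.

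Because of step 1, the selected set does not depend on the scales of the variables.

### 2.4 Theoretical guarantees

**Theorem 1 (Statistical limit).** *Assume (S), let $\gamma$ be regular, and let $\widehat\xi_j=\Pr(j\in V\mid X,Y)$. Then*
$$\mathbb E\sum_{j=1}^p\big(\widehat\xi_j-\mathbf 1\{j\in V(A_\gamma^{\rm opt})\}\big)^2=o(b).$$
*Hence $\{j:\widehat\xi_j>1/2\}$ differs from $V(A^{\rm opt}_\gamma)$ in $o_P(b)$ variables. Every estimated set of size $O(b)$ contains only $o_P(b)$ variables of $V\setminus V(A^{\rm opt}_\gamma)$. Moreover,*
$$\min_{\widehat\Gamma}\mathbb E\|\widehat\Gamma-\Gamma\|_F^2\to\mathcal R(A^{\rm opt}_\gamma).$$

**Theorem 2 (Limit of the forward search).** *Assume (S) and (A). With probability tending to one, Algorithm 1 stops within $R^2/\delta+1$ rounds. There is a function $\omega(\delta)$, tending to zero with $\delta$, such that*
$$|\widehat S\setminus V(A^{\rm fwd}_\gamma)|=o_P(b),\qquad |V(A^{\rm fwd}_\gamma)\setminus\widehat S|\le\{\omega(\delta)+o_P(1)\}\,b,$$
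$$\|\widehat\Gamma-\Gamma\|_F^2\le\mathcal R(A^{\rm fwd}_\gamma)+\omega(\delta)+o_P(1).$$

The first part of the next theorem uses the conjectured hardness of sparse PCA, in its support-recovery form with a nonnegative spike. Algorithms may use real arithmetic and may sample from Gaussian distributions and from $\pi$.

**Assumption (H) (Hardness of sparse PCA).** Let $y_l=\sqrt{\theta/k}\,\sigma_l\,g+\eta_l\in\mathbb R^{n'}$ for $l\le p'$. The $\sigma_l$ are $\mathrm{Bernoulli}(k/p')$, the vectors $g$ and $\eta_l$ are standard Gaussian, and all are independent. Suppose that $\theta$ is bounded and, for some $c>0$,
$$(p')^c\le k\le(p')^{1-c},\qquad n'\le\min(k^2,p')^{1-c}.$$
Then a polynomial-time algorithm that returns $O(k)$ indices returns only $o_P(k)$ with $\sigma_l=1$.

**Theorem 3 (Optimality of the stopping point).** *Assume (S).*

*(a) If (H) holds and $\gamma$ is regular, then every set of size $O(b)$ computed from $(X,Y)$ in polynomial time contains only $o_P(b)$ variables of $V\setminus V(A_\gamma^{\rm fwd})$.*

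*(b) Unconditionally, for every $\gamma'>\gamma$ there is $c>0$ with the following property. If the $\widehat\xi_j$ and $\widehat\Gamma_{jl}$ are polynomials in $X$ of degree at most $p^c$, then*
$$\frac1b\,\mathbb E\sum_j(\widehat\xi_j-\xi_j)^2\ge1-\pi(A^{\rm fwd}_{\gamma'})-o(1),\qquad \mathbb E\|\widehat\Gamma-\Gamma\|_F^2\ge\mathcal R(A^{\rm fwd}_{\gamma'})-o(1).$$
*Their coefficients may depend arbitrarily on the side information of Lemma D.1. This includes $Y$, the set $V(A^{\rm fwd}_{\gamma'})$ with its data, and the projection of every variable onto the factor scores estimated from them.*

Up to negligible fractions, the variables therefore fall into three classes.

| Loading of the variable | Status |
|---|---|
| In $A^{\rm fwd}_\gamma$ | Found by the early-stopped search |
| In $A^{\rm opt}_\gamma\setminus A^{\rm fwd}_\gamma$ | Found by the posterior, but computationally hard |
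| Outside $A^{\rm opt}_\gamma$ | Found by no method |

Early stopping is statistically optimal if and only if the middle class has $\pi$-measure zero. In the present setting, this condition takes the place of Assumption (W). When it fails, no other fast procedure does better under (H).

## 3 Interconnected communities

### 3.1 Sample sizes for recovering every community

Let $\pi$ have $K$ atoms, and identify sets of atoms with subsets of $[K]=\{1,\dots,K\}$. Call community $h$ *linked* if there is a path $h_1,\dots,h_k=h$ with $a^{(h_1)}\ne0$ and $\Phi_{h_ih_{i+1}}\ne0$ for every $i<k$. Define

$$\gamma_{\rm opt}=\max_{A\subsetneq[K]}\frac{1-\pi(A)}{\mathcal I(\pi)-\mathcal I(A)},\qquad \gamma_{\rm fwd}=\max_{A\subsetneq[K]}\ \min_{h\notin A}\frac2{G_A(u^{(h)})}.$$

**Corollary 4.** *For regular $\gamma$, the optimal set contains every community if and only if $\gamma>\gamma_{\rm opt}$. The forward set does so if and only if $\gamma>\gamma_{\rm fwd}$. The constant $\gamma_{\rm opt}$ is always finite, while $\gamma_{\rm fwd}$ is finite if and only if every community is linked.*

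*Under (H), a polynomial-time estimate of size $O(b)$ contains only $o_P(b)$ members of an unlinked community, even with $n=\min(b^2,p)^{1-c}$ subjects for any fixed $c>0$.*

Once the variables are selected, their community labels can be obtained by clustering the rows of $\widehat\Gamma$, since distinct atoms give distinct rows of $\Gamma$.

### 3.2 Examples

**One correlated community.** Let a diffuse community have strength $\theta$, and let its factor have correlation $\varrho$ with one anchor. Then $u=\sqrt\theta\,(\varrho,\sqrt{1-\varrho^2})$, and
$$\gamma_{\rm opt}=\frac2{\theta-\log\{1+\theta(1-\varrho^2)\}},\qquad\gamma_{\rm fwd}=\frac2{\theta\varrho^2}.$$
For $\theta=2$ and $\varrho=1/2$, these are about $1.85$ and $4$. At $\varrho=0$, the first formula is the sharp statistical threshold for sparse PCA, and the second is infinite.

**Bridge variables.** Now let the two factors be uncorrelated, but give a fraction $\kappa\in(0,1)$ of the community a cross-loading $\eta\in(0,1)$. The atoms are $\sqrt\theta\,(0,1)$ and $\sqrt\theta\,(\eta,1-\eta)$, and
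$$\gamma_{\rm fwd}=\frac2\theta\max\Big\{\frac1{\eta^2},\ 1+\frac1{\kappa\theta(1-\eta)^2}\Big\}.$$
Any positive fraction of bridges removes the polynomial gap.

**A long chain.** Let $f_0,\dots,f_K$ be a stationary autoregression with unit variance and coefficient $\sqrt{1-\theta}$, where $0<\theta\le1/2$. Let $f_0$ be the anchor. Attach to each other factor a community of mass $1/K$ with $|u^{(h)}|^2=K\theta$.

Given the anchor and the earlier communities, the conditional variance $s_h$ of $f_h$ satisfies
$$s_1=\theta,\qquad s_{h+1}=\frac{(1-\theta)s_h}{1+\theta s_h}+\theta.$$
It increases to the positive root $s<0.79$ of $s^2+(1-\theta)s=1$. Taking the communities in order gives $\gamma_{\rm fwd}\le2/\{K\theta(1-s)\}$. Taking $A=\varnothing$ gives $\gamma_{\rm opt}\ge2/\sum_h\{\theta-\log(1+\theta s_h)\}$. Therefore
$$\limsup_{K\to\infty}\frac{\gamma_{\rm fwd}}{\gamma_{\rm opt}}\le\frac{\theta-\log(1+\theta s)}{\theta(1-s)}\le1+2\theta.$$
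For small $\theta$, the search nearly attains the statistical limit. A single screening against the anchor would need a sample larger by a factor exponential in $K$.

## 4 Discussion

Early stopping is usually introduced to save computation. For diffuse communities, it stops where efficient computation itself ends. The results also give factor correlations and cross-loadings a role in the exploratory step, because they determine which communities can be reached. A procedure that examines each community in isolation discards this information.

Several limits should be kept in mind. Theorem 3(a) rests on (H), which is a conjecture; Lemma D.2 verifies its low-degree version. The data are Gaussian, the number of factors is fixed, and the diffuse factors have bounded strength. Recovery means all but a small fraction of the variables. Some error terms vanish only as powers of $1/\log p$, and we report no finite-sample experiments. Diverging factor strengths and valid intervals for $\Phi$ after the search remain to be studied.

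**Appendix guide.** Appendix A outlines the argument and its relation to earlier work. Appendices B and C prove Theorems 1 and 2. Appendix D proves Theorem 3 and Corollary 4.

## A Theory for the exploratory step

### A.1 Overview of the argument

The analysis uses the separation between $b$ and $n\asymp b\log p$. The subsets of $V$, and their loadings at a fixed precision, number only $e^{O(b)}=e^{o(n)}$. Locating a variable among the background is the only choice with a first-order cost.

For Theorem 1, we show that the posterior weight of sharing exactly $T$ with the truth is governed by $\mathcal E_\gamma(\mu_T)$. For Theorem 2, we show that the empirical scores follow (3), while few background variables pass the threshold.

For Theorem 3, we reveal everything that the search could have learned. Since each remaining derivative is strictly negative, almost every remaining variable is still hidden among polynomially many decoys. A constant margin in $\gamma$ thus becomes a polynomial margin in an ordinary sparse PCA problem.

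### A.2 Setting and notation

We write $\|\cdot\|$ for the operator norm, $\rho=b/p$, and $\Gamma_S$ for $\Gamma$ with the entries outside $S\times S$ set to zero. Constants may depend on $r,\pi,\gamma,c_0$ and $\delta$. "With high probability" means with probability tending to one. In particular, $|V|\le2b$ with high probability.

Let $\mathcal M=\{\mu:0\le\mu\le\pi\}$, with the weak-* topology on densities in $L^\infty(\pi)$. This space is compact. The functions $\mu(A)$, $M_\mu$, $\mathcal E_\gamma(\mu)$ and
$$J(\mu)=\int\big(\gamma G_\mu/2-1\big)_+\,d(\pi-\mu)$$
are continuous on it.

### A.3 Relation to earlier work

First, the idea that one potential gives the statistical limit at its global optimum and the algorithmic limit at a local one comes from low-rank estimation with linear sparsity (Lesieur et al., 2017). Tsirkas et al. (2026) relate potentials to low-degree bounds, and Carpentier and Verzelen (2026) prove such bounds for clustering. Here the sparsity is polynomially small, the covariance model has a general loading distribution, and the sharp algorithmic threshold is supported by a reduction.

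Second, sharp all-or-nothing transitions are known for single sparse spikes (Barbier et al., 2020; Niles-Weed and Zadik, 2020), and sequences of such transitions are known for planted subgraphs (Lee et al., 2025). Our proof of Theorem 1 uses the planting argument of this literature (Mossel et al., 2023).

Third, Algorithm 1 iterates the screening idea of supervised principal components (Bair et al., 2006) and is related to iterative thresholding (Ma, 2013). A few large coordinates are known to reduce the sample size for a single sparse vector, in upper bounds without sharp constants (Wu and Rebeschini, 2021; Xu et al., 2025). Our chain example is an analogue of threshold saturation in coupled codes (Kudekar et al., 2011).

Finally, Theorem 3(b) applies the cumulant bound of Schramm and Wein (2022), after a conditioning step that supplies the sharp constant.

## B Proof of the statistical limit

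### B.1 Lemmas

**Lemma B.1 (Shape of the evidence).**

*(a) We have $A^{\rm fwd}_\gamma=\{u:\gamma G_{A^{\rm fwd}_\gamma}(u)>2\}$. If $\mu\in\mathcal M$ and $J(\mu)=0$, then $\mu=\pi$ on $A^{\rm fwd}_\gamma$.*

*(b) All but countably many $\gamma$ are regular. A unique maximizer has the form $\pi|_A$ with $A\supseteq A^{\rm fwd}_\gamma$.*

*Proof.* (a) The function $G_\mu$ is continuous in $M_\mu$ and increasing in $\mu$. Hence the sets in (4) increase, and passing to the limit gives the fixed-point identity. If $J(\mu)=0$, then $\mu=\pi$ on $\{\gamma G_\mu>2\}$. Induction gives $\mu=\pi$ on every $A_k$.

(b) The function $\pi(A^{\rm fwd}_\gamma)$ is monotone in $\gamma$, and $\max_\mu\mathcal E_\gamma(\mu)$ is convex in $\gamma$. Outside a countable set, the first is continuous and the second is differentiable. At such a point, all maximizers have the same value of $\mathcal I$, and hence the same mass.

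For $N\succ0$ and $B\succeq0$, the increment
$$\log\det(N+B)-\log\det N=\int_0^1\operatorname{tr}\{(N+tB)^{-1}B\}\,dt$$
decreases in $N$. It follows that
$$\mathcal E_\gamma(\mu\vee\mu')+\mathcal E_\gamma(\mu\wedge\mu')\ge\mathcal E_\gamma(\mu)+\mathcal E_\gamma(\mu').$$
The maximum of two maximizers is therefore a maximizer. Equality of masses forces the two to coincide.

Since $\mathcal E_\gamma$ is convex, a unique maximizer is an extreme point of $\mathcal M$, so its density takes only the values zero and one. The first-order condition gives $J=0$, and (a) applies. ∎

**Lemma B.2 (Profiles).** *Fix a Borel set $A$. For every $T\subseteq V$ there is $\mu^T\in\mathcal M$ such that, uniformly in $T$ and in probability, $\mu_T-\mu^T\to0$ in bounded-Lipschitz distance and $\mu_T(A)-\mu^T(A)\to0$.*

*Proof.* Partition the support of $\pi$ into finitely many cells of diameter at most $\eta$, each contained in $A$ or in $A^c$. On each cell $B$, we have $\mu_V(B)\to\pi(B)$. Let $\mu^T$ be proportional to $\pi$ on $B$, with mass $\min\{\mu_T(B),\pi(B)\}$. Then let $\eta\to0$ slowly. ∎

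**Lemma B.3 (Near orthogonality).** *For $N\subseteq V^c$, let $H_N=(F,(\varepsilon_j)_{j\in V\cup N})$. With high probability, simultaneously for all $|N|\le b$,*
$$\|H_N^\top H_N/n-I\|\le C\sqrt{(b+|N|\log p)/n}.$$

*Proof.* The singular values of an $n\times k$ standard Gaussian matrix lie in $\sqrt n\pm(\sqrt k+t)$ with probability at least $1-2e^{-t^2/2}$. Take $t^2=2(b+|N|\log p)$, sum over $N$, and use $b\log p=O(n)$. ∎

In particular, the sample covariance of any data-dependent set $S$ with $|S\setminus V|=o_P(b)$ is consistent in operator norm. The matrix formed in step 5 of Algorithm 1 then has rank at most $r$ with high probability, and
$$\|\widehat\Gamma-\Gamma_S\|_F^2\le2r\delta^2+o_P(1). \tag{5}$$
We also use the exact identity $\|\Gamma_T\|_F=\|\int uu^\top d\mu_T\|_F$.

### B.2 Proof of Theorem 1

Write $A=A^{\rm opt}_\gamma$ and $T_*=V(A)$. Let $U=(u_j)$, let $\Pi$ be its prior, and let $U_T$ be $U$ with the rows outside $T$ set to zero. For an array $U'$ with support $V'$, let $\ell(U')$ be the likelihood ratio of $X$ given $(Y,U')$ against pure noise. Put $\mathcal Z=\int\ell\,d\Pi$.

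*Step 1: the likelihood.* Let $\Lambda_0$ and $\Lambda_1$ have rows $a_j'^\top/\sqrt b$ and $v_j'^\top/\sqrt b$, and put $M=\Lambda_1^\top\Lambda_1$. A subject with data $(y,x)$ contributes
$$x^\top\Lambda_0y-\tfrac12|\Lambda_0y|^2+\tfrac12\big|(I+M)^{-1/2}\Lambda_1^\top(x-\Lambda_0y)\big|^2-\tfrac12\log\det(I+M)$$
to $\log\ell(U')$. For $U'=U_T$, its expectation is $\mathcal I(\mu_T)$, and its quadratic part has bounded rank and norm. Lemma B.3 therefore gives
$$\log\ell(U_T)=n\mathcal I(\mu_T)+o_P(n)\qquad\text{uniformly in }T\subseteq V. \tag{6}$$
On the same event, among arrays supported in $V$, the function $\log\ell$ is $Cn$-Lipschitz in $(\Lambda_0,\Lambda_1)$ for the Frobenius norm.

*Step 2: an upper bound for each overlap.* Let
$$\mathcal Z_T=\int\ell(U')\,\mathbf 1\{V'\cap V=T\}\,\Pi(dU').$$
If $V'\cap V=T$, then the true law of $X_{V'}$ given $(U,Y)$ has likelihood ratio $\ell(U_T)$. Hence $\mathbb E[\ell(U')/\ell(U_T)\mid U,Y]=1$, and
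$$\mathbb E[\mathcal Z_T/\ell(U_T)\mid U,Y]\le\rho^{|T|}.$$
Apply Markov's inequality with factor $e^{3b}$ to each of the at most $2^{2b}$ sets $T$. Together with (6), this gives
$$\log\mathcal Z_T\le bL\{\mathcal E_\gamma(\mu_T)+o_P(1)\}\qquad\text{uniformly in }T. \tag{7}$$

*Step 3: a lower bound for the total.* Let $\mathcal Z_1$ and $\mathcal Z_0$ be the averages of $\ell(U')$ and $\ell(U'_{T_*})$, respectively, under $\Pi(\cdot\mid V'(A)=T_*)$. Then
$$\mathcal Z\ge\Pi\{V'(A)=T_*\}\,\mathcal Z_1=e^{-|T_*|L-O_P(b)}\mathcal Z_1.$$
Given $(T_*,Y)$, the data have density $\mathcal Z_1$ against pure noise, and $\mathcal Z_0$ is another probability density. Thus $\mathbb E[\mathcal Z_0/\mathcal Z_1]\le1$, and $\mathcal Z_1\ge e^{-b}\mathcal Z_0$ with high probability.

Partition the support of $\pi$ into $k_\eta$ cells of diameter at most $\eta$. There are at most $k_\eta^{2b}$ sequences of cell labels on $T_*$. With high probability, the true sequence therefore has conditional prior probability at least $e^{-b}k_\eta^{-2b}$. For arrays with these labels, the Lipschitz bound gives $\log\ell(U'_{T_*})\ge\log\ell(U_{T_*})-C\eta n$. Using (6) and letting $\eta\to0$, we obtain
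$$\log\mathcal Z\ge bL\{\mathcal E_\gamma(A)-o_P(1)\}. \tag{8}$$

*Step 4: conclusion.* Fix $\eta>0$. By Lemma B.2, compactness, and uniqueness of the maximizer, there is $c>0$ such that, with high probability,
$$|T\triangle T_*|\ge\eta b\quad\Longrightarrow\quad\mathcal E_\gamma(\mu_T)\le\mathcal E_\gamma(A)-c.$$
By (7) and (8), these overlaps have total posterior probability at most $2^{2b}e^{-cbL/2}\to0$.

Now let $U'$ be a posterior draw, and set $T=V\cap V'$. Since $|V|/b$ has bounded moments, $\mathbb E|T\triangle T_*|=o(b)$. The arrays $U$ and $U'$ are independent and identically distributed given the data, so
$$\mathbb E\sum_j(\widehat\xi_j-\mathbf 1\{j\in T_*\})^2=\mathbb E|T|-2\mathbb E|T\cap T_*|+\mathbb E|T_*|=\mathbb E|T\triangle T_*|.$$
This proves the first claim. For any estimate with $|\widehat S|\le Cb$, the Cauchy–Schwarz inequality gives
$$\mathbb E|\widehat S\cap(V\setminus T_*)|=\mathbb E\sum_{j\in\widehat S}(\widehat\xi_j-\mathbf 1\{j\in T_*\})=o(b).$$

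The minimal covariance risk equals $\mathbb E\|\Gamma\|_F^2-\mathbb E\langle\Gamma,\Gamma'\rangle$. By symmetry,
$$\mathbb E\langle\Gamma,\Gamma'\rangle=\mathbb E\langle\Gamma_T,\Gamma'_T\rangle\le\mathbb E\|\Gamma_T\|_F^2\to\Big\|\int_Auu^\top d\pi\Big\|_F^2.$$
This proves the lower bound $\mathcal R(A)$. To attain it, apply (5) to $S=\{j:\widehat\xi_j>1/2\}$, project the estimate onto the Frobenius ball of radius $2R^2$, and let $\delta\to0$. ∎

## C Proof for the forward search

### C.1 Lemmas

Let $P_H$ project onto the columns of $H_\varnothing$.

**Lemma C.1 (Background scores).** *With high probability, the following holds for every $\eta\le1/2$, every projection $P$ of rank at most $r$ with $\|(I-P_H)P\|\le\eta$, and every $N\subseteq V^c$ with $|N|\le b$:*
$$\sum_{j\in N}\Big\{\tfrac12\|P\varepsilon_j\|^2-(1+\delta/4)L\Big\}\le C\eta n+o(n).$$

*Proof.* Condition on $U$ and $H_\varnothing$, and put $t=(1+\delta/4)^{-1}$. For a fixed projection $P'$ of rank at most $r$ and $j\notin V$,
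$$\mathbb E\exp\Big[t\big\{\tfrac12\|P'\varepsilon_j\|^2-(1+\delta/4)L\big\}_+\Big]\le1+e^{-L}(1-t)^{-r/2}.$$
The product over $j\notin V$ is at most $e^{Cb}$.

The projections of rank at most $r$ with range inside that of $P_H$ have a $1/L$-net of size $e^{Cb\log L}$. With high probability, the sum of the positive parts is therefore at most $Cb\log L=o(n)$ throughout the net.

Any $P$ in the statement is within $C\eta+1/L$ of a net point $P'$. Lemma B.3 gives $\|(\varepsilon_j)_{j\in N}\|^2\le Cn$. Since $P-P'$ has rank at most $2r$, replacing $P'$ by $P$ changes the sum over $N$ by at most $C(\eta+1/L)n$. ∎

**Lemma C.2 (One round).** *Let $S$ be any data-dependent set with $|S\setminus V|=o_P(b)$, and put $T=S\cap V$.*

*(a) Only $o_P(b)$ background variables have $g_j>0$, and their gains sum to $o_P(n)$.*

*(b) There are $\Delta_j\ge0$ with $\sum_j\Delta_j=o_P(b)$ such that, for $j\in V\setminus S$,*
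$$-(1+\gamma R^2)\delta-\Delta_j\ \le\ \frac{g_j}L-\Big\{\frac\gamma2G_{\mu_T}(u_j)-1\Big\}\ \le\ -\delta+\Delta_j.$$

*Proof.* The rescaling factors in step 1 are uniformly $1+o_P(1)$, and $\log(p/n)\sim L$.

Put $N=S\setminus V$. By Lemma B.3, the matrix $H_N/\sqrt n$ is within $o_P(1)$ of a matrix with orthonormal columns. Use these columns as coordinates. Up to $o_P(1)$ in operator norm, $X_{V\cup N}/\sqrt n$ is then the bounded matrix with columns
$$(a_j/\sqrt b,\ v_j/\sqrt b,\ e_j),$$
and $P_0$ projects onto the first block.

Let $W$ have rows $v_j^\top/\sqrt b$ for $j\in S$, so that $W^\top W=M_{\mu_T}$. Let $(\lambda_i,\phi_i)$ be the eigenpairs of this matrix with $\lambda_i>0$. The idealized matrix $(I-P_0)X_S/\sqrt n$ has Gram matrix $I+WW^\top$. Its squared singular values above one are the $1+\lambda_i$, with left singular vectors
$$y_i=\frac{(0,\ \lambda_i\phi_i,\ W\phi_i)}{\sqrt{\lambda_i(1+\lambda_i)}}.$$
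For $j\in V\setminus S$, the squared inner product of $y_i$ with column $j$ is
$$\frac1b\,\frac{\lambda_i}{1+\lambda_i}\,(\phi_i^\top v_j)^2.$$

Let $P^+$ project onto the first block and the $y_i$ with $\lambda_i>\delta/2$. Define $P^-$ in the same way with $\lambda_i>2\delta$. The squared norm of column $j$ is at most $G_{\mu_T}(u_j)/b$ under $P^+$, and at least $\{G_{\mu_T}(u_j)-2\delta R^2\}/b$ under $P^-$.

By Weyl's inequality, $P_S$ has rank at most $r$ with high probability. By the Davis–Kahan theorem,
$$\|(I-P^+)P_S\|=o_P(1),\qquad\|(I-P_S)P^-\|=o_P(1).$$
Hence $P^-\preceq P_S\preceq P^+$, up to errors of bounded rank and norm $o_P(1)$. Since $\|X_V\|=O_P(\sqrt n)$, all these approximations change the scores $\|P_Sx_j\|^2$, $j\in V\setminus S$, by $o_P(n)$ in total absolute value. This proves (b).

The rows of $W$ indexed by $N$ vanish, so the $y_i$ have no coordinates in $N$. Thus $\|(I-P_H)P_S\|=o_P(1)$, and Lemma C.1 applies. A background variable with $g_j>0$ contributes at least $\delta L/4$ to the sum in that lemma. Apply the lemma to the set of these variables, truncated to size $\lfloor b\rfloor$ if necessary. Their number is $o_P(b)$, and their total score is then $o_P(n)$. ∎

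### C.2 Proof of Theorem 2

Write $A=A^{\rm fwd}_\gamma$. We first show by induction that $|S\setminus V(A)|=o_P(b)$ after any fixed number of rounds.

If this holds before a round, then $G_{\mu_T}\le G_A+o_P(1)$ on the support of $\pi$. Lemma B.1(a) gives $\gamma G_A\le2$ outside $A$. By Lemma C.2(b), a variable of $V\setminus V(A)$ can be added only if $\Delta_j\ge\delta/2$, which happens for $o_P(b)$ variables. Lemma C.2(a) handles the background and completes the induction.

In a round that does not stop, the gains total at least $\delta n$. Since $G_\mu\le R^2$, Lemma C.2 shows that the round adds at least $\{2\delta/R^2-o_P(1)\}b$ members of $V$. As $|V|/b\to1$, this proves the bound on the number of rounds. The induction therefore covers the entire run.

In the last round, the gains total less than $\delta n$. Lemmas C.2(b) and B.2 give
$$J(\mu^T)\le(\gamma+1+\gamma R^2)\delta+o_P(1).$$
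Define
$$\omega_0(\delta)=\max\{(\pi-\mu)(A):\ \mu\in\mathcal M,\ J(\mu)\le(\gamma+2+\gamma R^2)\delta\}.$$
Then $|V(A)\setminus\widehat S|\le\{\omega_0(\delta)+o_P(1)\}b$. Compactness and Lemma B.1(a) imply that $\omega_0(\delta)\to0$.

Finally,
$$\|\widehat\Gamma-\Gamma\|_F^2=\|\Gamma\|_F^2-\|\Gamma_{\widehat S}\|_F^2+\|\widehat\Gamma-\Gamma_{\widehat S}\|_F^2.$$
By (5), the theorem holds with $\omega(\delta)=C\{\omega_0(\delta)+\delta^2\}$. ∎

## D Proof of the computational limit

### D.1 Lemmas

Fix $\gamma'>\gamma$, and put
$$A=A^{\rm fwd}_{\gamma'},\qquad T=V(A),\qquad M=M_{\mu_T},\qquad\beta=\tfrac12(1-\gamma/\gamma'),\qquad m=e^{\beta^3L/6}.$$
The number $m$ is polynomially large in $p$. Let $\Lambda_0$ and $\Lambda_1$ have rows $a_j^\top/\sqrt b$ and $v_j^\top/\sqrt b$ for $j\in T$. Define the estimated factor scores
$$\widehat Z=(X_T-Y\Lambda_0^\top)\Lambda_1(I+M)^{-1},$$
and let $P$ project onto the columns of $(Y,\widehat Z)$.

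**Lemma D.1 (What remains after the search).** *Let $\mathcal G$ be generated by $Y$, all the $\tilde u_j$, $T$, $X_T$, $PF$ and $PX$. Given $\mathcal G$, the remaining data have the form*
$$x_j^\perp=\xi_jZ''w_j+\varepsilon_j'',\qquad j\notin T, \tag{9}$$
*in an orthonormal basis of $\ker P$. The $w_j$ are $\mathcal G$-measurable with $|w_j|\le R/\sqrt b$. The arrays $Z''$ and $\varepsilon''_j$ are standard Gaussian, $\xi_j\sim\mathrm{Bernoulli}(q_j)$, and all are conditionally independent. With high probability,*
$$\sum_{j\notin T}q_j\le\frac{3b}2,\qquad\sum_{j\notin T}q_j^2\le\frac b{m^3}. \tag{10}$$

*Proof.* First condition on $Y$, the $\tilde u_j$, $T$ and $X_T$. Gaussian regression gives
$$Z=\widehat Z+Z'(I+M)^{-1/2},$$
where $Z'$ is standard Gaussian and independent of $(\xi_j,\varepsilon_j)_{j\notin T}$. The projection $P$ is now fixed, and the components of $Z'$ and $\varepsilon_j$ in its range and kernel are independent. This gives (9), with $w_j=(I+M)^{-1/2}\tilde v_j/\sqrt b$.

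Put $\nu_j=PF\tilde u_j/\sqrt b$, so that $Px_j=\xi_j\nu_j+P\varepsilon_j$. If $j\notin T$ and $\tilde u_j\in A$, then $q_j=0$. Otherwise,
$$q_j=\frac{\rho\ell_j}{1-\rho+\rho\ell_j},\qquad\ell_j=\exp\{\nu_j^\top x_j-|\nu_j|^2/2\}.$$

Given the loadings, the rows of $(Y,\widehat Z)$ are independent Gaussian vectors with covariance $\operatorname{diag}\{I,M(I+M)^{-1}\}$. Also, $\|PZ'\|=O_P(1)$ and $M\to M_A$. Hence $|PFu|^2/n\to G_A(u)$ in probability, uniformly for $|u|\le R$. Since $\gamma'G_A\le2$ outside $A$, with high probability
$$|\nu_j|^2\le2(1-\beta)L\qquad\text{whenever }\tilde u_j\notin A.$$

Condition also on $PF$, and assume this bound. The law of $Px_j$ has density $1-\rho+\rho\ell_j$ against standard Gaussian noise, whose expectation we denote by $\mathbb E_0$. Since $q_j\le\min(1,2\rho\ell_j)\le(2\rho\ell_j)^\beta$,
$$\mathbb Eq_j^2=\rho\,\mathbb E_0[\ell_jq_j]\le2\rho^{1+\beta}e^{\beta(1+\beta)|\nu_j|^2/2}\le2\rho e^{-\beta^3L}=\frac{2\rho}{m^6}.$$
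Markov's inequality gives the second bound in (10). The $q_j$ are conditionally independent, lie in $[0,1]$, and have means at most $\rho$. Chebyshev's inequality gives the first bound. ∎

For the next lemma, we use Theorem 2.2 of Schramm and Wein (2022). Suppose that $(\zeta,\Theta)$ has finite moments, and that $\Theta$ is observed with independent standard Gaussian noise added. Then every polynomial $f$ of degree at most $D$ in the observation satisfies
$$\mathbb E(f-\zeta)^2\ge\mathbb E\zeta^2-\sum_{|\alpha|\le D}\frac{\kappa_\alpha^2}{\alpha!}.$$
Here $\kappa_\alpha$ is the joint cumulant of $\zeta$ and the entries of $\Theta$, taken with the multiplicities $\alpha$.

**Lemma D.2 (Polynomial estimators).** *In model (9), put $Q=\max(1,\sum_jq_j^2)$, and suppose that*
$$128R^2D^5\sqrt{Q(n+Q)}\le b.$$
*Let $B$ contain one or two indices, and let $\zeta=\prod_{j\in B}\xi_j$. Then every polynomial $f$ of degree at most $D$ satisfies*
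$$\mathbb E(f-\zeta)^2\ge\mathbb E\zeta^2-2\prod_{j\in B}q_j^2.$$

*Proof.* Here $\Theta_{ij}=\xi_jz_i^\top w_j$, where the $z_i$ are the rows of $Z''$. View $\alpha$ as a bipartite multigraph with $k\ge1$ edges, $s$ subjects, and $t$ variables outside $B$.

By independence, $\kappa_\alpha=0$ unless every component meets $B$. By the symmetry $z_i\mapsto-z_i$, it also vanishes unless every subject has even degree. We may therefore assume that
$$s+t\le k,\qquad s\le k/2.$$

Expand $\kappa_\alpha$ over the partitions of its $k+1$ arguments. The absolute values of the coefficients sum to at most $(k+1)^{k+1}\le(4k)^k$. By Hölder's inequality, each product of moments has absolute value at most $(R^2k/b)^{k/2}\prod_jq_j$, where the product runs over $B$ and the $t$ other variables. Thus
$$\kappa_\alpha^2\le(16R^2k^3/b)^k\prod_jq_j^2.$$

There are at most $4^k$ pairs $(s,t)$. On given vertices, there are at most $\{s(t+2)\}^k\le k^{2k}$ multigraphs. Summing over the vertices contributes $\prod_{j\in B}q_j^2$ times at most
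$$n^sQ^t\le\{Q(n+Q)\}^{k/2}.$$
The terms with $k$ edges therefore sum to at most
$$\big\{64R^2k^5\sqrt{Q(n+Q)}/b\big\}^k\prod_{j\in B}q_j^2\le2^{-k}\prod_{j\in B}q_j^2.$$
The term $k=0$ equals $\prod_{j\in B}q_j^2$. Summing over $k$ completes the proof. ∎

### D.2 Proof of Theorem 3

*Part (a).* We turn an instance of (H) into a data set from (1). Put $p''=\lceil2mb\rceil$ and $\tau=R/\sqrt b$. Take the instance with
$$p'=2p'',\qquad k=p'/m,\qquad\theta=k\tau^2,\qquad n'=rn.$$
Then $k\sim4b$, $\theta\to4R^2$, and $n'\asymp b\log p$, so the conditions of (H) hold.

Using internal randomness, draw a data set from (1) and keep only $\mathcal G$. Compute the $q_j$ and $w_j$. It remains to generate (9).

After discarding surplus coordinates, reshape each $y_l$ into a matrix
$$\mathsf Y_l=\tau\sigma_lZ''+E_l$$
with the dimensions of $Z''$ in (9). Here $Z''$ is the reshaped unknown vector $g$, and $E_l$ is standard Gaussian.

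Mark the variables $j\notin T$ independently, as follows.

- If $q_j\le1/m$, mark $j$ *open* with probability $mq_j$.
- If $q_j>1/m$, mark $j$ *exposed* with probability $q_j$.

On the event (10), there are at most $p''$ open variables with high probability. The expected number of exposed variables is at most $m\sum_jq_j^2\le b/m^2$, so there are at most $b/m$ with high probability. Abort if either bound fails.

Assign distinct indices $l(j)\le p''$ to the open variables. Define $\xi_j=\sigma_{l(j)}$ for an open variable, $\xi_j=1$ for an exposed variable, and $\xi_j=0$ for an unmarked variable. Apart from the abort event, these are independent $\mathrm{Bernoulli}(q_j)$ variables.

For an unmarked variable, output fresh Gaussian noise. For an open variable, output
$$x_j^\perp=\mathsf Y_{l(j)}w_j/\tau+(1-|w_j|^2/\tau^2)^{1/2}\eta_j',$$
where $\eta_j'$ is fresh standard Gaussian noise. This has exactly the form (9).

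For the exposed variables, use the second half of the instance:
$$\bar{\mathsf Y}=\frac1{\sqrt{p''}}\sum_{l>p''}\mathsf Y_l=s'Z''+\bar E.$$
The matrix $\bar E$ is standard Gaussian. The scalar $s'$ has mean $s=\tau\sqrt{p''}/m$ and variance at most $\tau^2/m$. Replacing $s'$ by $s$ changes the joint law, in total variation, by at most
$$\mathbb E\big[|s'-s|\,\|Z''\|_F\big]\le R\sqrt{rn/(bm)}\to0.$$
Let $W_e$ have rows $w_j^\top$ for the exposed variables. Then $\|W_e\|^2\le R^2/m\le s^2$. With fresh Gaussian noise $E'$, output
$$X_e^\perp=\bar{\mathsf Y}W_e^\top/s+E'(I-W_eW_e^\top/s^2)^{1/2}.$$
When $s'=s$, this also has exactly the form (9).

By Lemma D.1, the resulting triple $(X,Y,V)$ is within $o(1)$ in total variation of model (1). Run the given estimator on $(X,Y)$, and return $l(j)$ for each open $j\in\widehat S$. This returns $O(k)$ indices, of which at least $|\widehat S\cap(V\setminus T)|-b/m$ have $\sigma_l=1$. By (H),
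$$|\widehat S\cap\{V\setminus V(A^{\rm fwd}_{\gamma'})\}|=o_P(b).$$
Let $\gamma'\downarrow\gamma$ and use regularity.

*Part (b).* Given $\mathcal G$, the estimators are polynomials in the data (9). Consider the $\mathcal G$-measurable event on which (10) holds and $|T|\le2b$. There $Q\le\max(1,b/m^3)$, so $\sqrt{Q(n+Q)}/b$ is polynomially small. Lemma D.2 applies with $D=p^c$ for some $c>0$.

On this event, the conditional risk for the indicators is at least $\sum_{j\notin T}q_j-2Q$. For the covariance, note that $\Gamma_{jl}=\xi_j\xi_l\,\tilde u_j^\top\tilde u_l/b$. Summing Lemma D.2 over the entries outside $T\times T$ gives a conditional risk of at least
$$\mathbb E\big[\|\Gamma\|_F^2-\|\Gamma_T\|_F^2\mid\mathcal G\big]-\frac{2R^4}{b^2}\{(2|T|+1)Q+Q^2\}.$$
We have $Q=o(b)$. The complementary event has vanishing probability, and $|V|/b$ has bounded moments. Taking expectations proves both bounds. ∎

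### D.3 Proof of Corollary 4

By convexity, $\pi$ is the unique maximizer exactly when $\mathcal E_\gamma(\pi)>\mathcal E_\gamma(A)$ for every proper subset $A$. This is the condition $\gamma>\gamma_{\rm opt}$. The denominators are positive, because adding an atom $(a,v)\ne0$ of mass $\pi_h$ increases $2\mathcal I$ by at least
$$\pi_h|a|^2+\pi_h|v|^2-\log(1+\pi_h|v|^2)>0.$$

By Lemma B.1(a), the forward set misses a community exactly when some proper subset $A$ satisfies $\gamma G_A(u^{(h)})\le2$ for all $h\notin A$. This is the condition $\gamma\le\gamma_{\rm fwd}$.

Next, $G_A(u^{(h)})=0$ exactly when $a^{(h)}=0$ and $\Phi_{hg}=0$ for all $g\in A$. A proper subset with this property for every $h\notin A$ exists exactly when some community is unlinked.

Finally, the loadings of the unlinked communities are orthogonal to the anchors and to all linked loadings. Their factors are therefore independent of the rest of the model. Take an instance of (H) with $p'=p$, $k=b$, $\theta=R^2$ and $n'=rn$. Draw the $\tilde u_j$, and simulate the anchors and the linked part directly. Generate every variable whose $\tilde u_j$ is unlinked as an open variable, with $l(j)=j$ and $w_j=\tilde v_j/\sqrt b$. This reproduces model (1) exactly, and (H) gives the last claim. ∎
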